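# A Sharp Depth Barrier for Sample Projection Correlation in Infinitely Wide Random CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how deep a network can be before layer selection by sample projection correlation breaks down. We consider untrained ReLU convolutional networks with infinitely many channels. The target distribution is fixed, its response depends on the input, and its inputs satisfy an anti-concentration condition. The population score then has a positive limit in depth. Nevertheless, the usual estimator from $n$ observations reaches its maximum by depth $O(n^{1/3})$, or by depth $1.08\log n+O(1)$ when the ReLU is normalized. Both orders are attained by a mixture whose population score increases at every layer, so the detected phase transition is false. For this mixture, the exact threshold for consistent selection at signal strength $n^{-\tau}$ is $\tau=2/3$ for the plain ReLU and $\tau=1/3$ for the normalized one. Changing one convention in the estimator gives consistency uniformly in depth. Finally, we construct targets for which the population score of an untrained network has arbitrarily many peaks.

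## 1. Introduction

The early layers of a convolutional neural network (CNN) tend to transfer to new tasks better than its late layers (Yosinski et al., 2014). The manuscript *Selection of General Convolutional Layers with Projection Correlation* (Anonymous), called the source paper below, locates this phase transition without retraining. It scores each layer by its projection correlation (Zhu et al., 2017) with the target response and takes the layer with the largest sample score. Its Theorem 3.1 bounds the error probability by $c_1'\exp(-c_2'n^{1-2\tau}\gamma)$, where $n^{-\tau}$ is the signal strength, $\tau<1/2$, and $\gamma$ depends on the projection variances. The source paper concludes that signal strength is the only condition needed. Liu et al. (2022) prove a deviation inequality with the same cubic dependence on the squared projection variances.

Two questions remain. First, $\gamma$ changes with depth, so the range of depths over which selection works is unknown. Second, it is unclear whether a peak in the scores shows that the network has become specific to a source task. We examine both questions in networks with random weights, which have seen no source task.

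We first prove an upper bound on the selected depth that holds for every target satisfying Assumption 1 below. We then construct a target that attains it. Its population score is strictly increasing, so the correct choice among $J$ layers is always the last one. For this target, the results compare as follows.

| Infinite-channel network | Range covered by the source paper's bound | Exact threshold |
|---|---|---|
| Plain ReLU | $J=o(n^{1/10})$, $\tau<1/5$ | $J\asymp n^{1/3}$, $\tau=2/3$ |
| Normalized ReLU | $\tau<1/8$ | $J\approx1.075\log n$, $\tau=1/3$ |

In the normalized network with $1/3<\tau<1/2$, the signal strength condition holds, yet almost surely the selected layer is eventually wrong. The barrier belongs to the estimator. We show that it disappears when the feature angles with a repeated index are set to $\pi/3$ instead of $0$.

Several ingredients have precedents. The bias caused by diagonal terms in high dimensions, and the idea of removing it, are known for distance correlation (Székely & Rizzo, 2013) and centered kernel alignment (Murphy et al., 2024). Gröger et al. (2026) study the inflation of similarity scores by width and by maximization over layers. The kernels of wide random networks come from Cho & Saul (2009), Daniely et al. (2016) and Novak et al. (2019). Their degeneration with depth is studied by Hayou et al. (2019), Xiao et al. (2020), Agarwal et al. (2021) and Joudaki & Hofmann (2024). Our rescaled limit kernel is a version of the classical Koenigs and Fatou coordinates (Milnor, 2006). Lou et al. (2021) study a different peak, in the alignment of tangent features during training. To our knowledge, the location of the sample peak, the exact thresholds and the two examples are new.

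Section 2 recalls the projection correlation. Section 3 states the depth barrier, and Section 4 gives the corrected selection rule. Section 5 presents the examples. All proofs are in the supplemental material after the references.

## 2. Projection correlation

Let $Z_i=(X_i,Y_i)$ be independent copies of $(X,Y)$, with $Y\in\mathbb R^q$, and let $\Phi$ map inputs to a Hilbert space. Write $a=a(Z_1,Z_2,Z_3)$ for the angle at $\Phi(X_3)$ in the triangle $\Phi(X_1),\Phi(X_2),\Phi(X_3)$. For the response, put
$$b=\pi\,E_\theta\{I(\theta^TY_1\le\theta^TY_3)-I(\theta^TY_2\le\theta^TY_3)\}^2,\tag{1}$$
where $\theta$ is uniform on the unit sphere. This is the angle at $Y_3$ whenever that angle is defined. For tied labels, it is the value dictated by the integral definition of projection covariance.

For square-integrable functions of $(Z_1,Z_2,Z_3)$, let $\langle g,g'\rangle=E(gg')$ and
$$\Pi g=g-E(g\mid Z_1,Z_3)-E(g\mid Z_2,Z_3)+E(g\mid Z_3).$$
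The operator $\Pi$ is an orthogonal projection. The angle formula of Zhu et al. (2017), which we take as the definition in infinite dimensions, is
$$\mathrm{PC}(\Phi(X),Y)^2=\frac{\langle\Pi a,\Pi b\rangle}{\|\Pi a\|\,\|\Pi b\|}.\tag{2}$$

Given $n$ observations, let $\hat g$ be the array with entries $g(Z_k,Z_l,Z_r)$ for distinct $k,l,r$, and zero entries otherwise. Arrays carry the inner product $\langle A,B\rangle_n=n^{-3}\sum_{k,l,r}A_{klr}B_{klr}$. Double centering is the orthogonal projection
$$(\Pi_nA)_{klr}=A_{klr}-\bar A_{k\cdot r}-\bar A_{\cdot lr}+\bar A_{\cdot\cdot r}.$$
The usual estimator is
$$\widehat{\mathrm{PC}}{}^2=\frac{\langle\Pi_n\hat a,\Pi_n\hat b\rangle_n}{\|\Pi_n\hat a\|_n\|\Pi_n\hat b\|_n}.\tag{3}$$
The source paper prints a minus sign before the grand mean. We use the standard plus sign, as in Liu et al. (2022).

## 3. Measure the generality of random layers

An input $x=(x_u)$ consists of unit vectors, such as normalized image patches, indexed by a fixed finite periodic grid. Let $c(x,x')=(x_u^Tx'_u)_u$, and let $P$ average over $3\times3$ windows. A grid with one point gives a fully connected network.

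Consider a CNN with $3\times3$ filters, independent centered Gaussian weights of variance $1/\text{fan-in}$, and no biases or pooling. The first layer is scaled to have unit pre-activation variance. The **plain** network has activation $\sqrt2\max(z,0)$. The **normalized** network has the ReLU shifted and scaled to have mean zero and variance one under $N(0,1)$. Put
$$\kappa(c)=\pi^{-1}\{\sqrt{1-c^2}+(\pi-\arccos c)c\}.$$
In the infinite-channel limit, the vectorized $j$th layer $\Phi^j$ has inner product $\langle\Phi^j(x),\Phi^j(x')\rangle=\operatorname{mean}_uK_{j,u}$ (Daniely et al., 2016; Novak et al., 2019). Here $K_0=c(x,x')$ and, entrywise,
$$K_{j+1}=\kappa(PK_j)\ \ \text{(plain)},\qquad K_{j+1}=\frac{\kappa(PK_j)-\kappa(0)}{1-\kappa(0)}\ \ \text{(normalized)}.\tag{4}$$
All results concern these two models.

Let $\Omega_j$ and $\widehat\Omega_j$ be (2) and (3) for $\Phi^j$. Thus $\Omega_j$ is the $\omega_j^2$ of the source paper. Let $j^*$ and $\hat j$ be their respective maximizers over $1\le j\le J$.

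The natural scale of depth is defined as follows. Set $f(s)=1-\kappa(1-s)$. Let $s_0=1$ and $s_{j+1}=f(s_j)$ in the plain network, and let $s_j\equiv1$ in the normalized one. Define
$$\lambda_j=\frac{s_jf'(s_j)}{f(s_j)},\qquad t_j=\prod_{i=0}^{j-1}\lambda_i,\qquad\eta_j=t_j-t_{j+1}.$$
In the plain network, $t_j\sim T/j$ and $\eta_j\sim T/j^2$ for an absolute constant $T>0$. In the normalized network, $t_j=\lambda^j$ with $\lambda=\pi/(2\pi-2)\approx0.733$.

**Assumption 1** (Dependent response and diffuse inputs). *The law of $(X,Y)$ does not depend on $n$, and $X$ and $Y$ are not independent. Moreover, $M=\max\{0,\max_uc_u(X_1,X_2)\}$ satisfies $E(1-M)^{-16}<\infty$.*

The moment condition holds, for example, if each $X_u$ has a bounded density on the unit sphere of $\mathbb R^d$ with $d\ge34$.

**Proposition 3.1** (Population scores). *Under Assumption 1, there are constants $\sigma>0$, $\Omega_\infty>0$ and $S\in\mathbb R$ such that, as $j\to\infty$,*
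$$\|\Pi a_j\|^2\sim\sigma^2t_j^2/3,\qquad\Omega_j\to\Omega_\infty,\qquad\Omega_{j+1}-\Omega_j=\{S+o(1)\}\Omega_\infty\eta_j,$$
*where $a_j$ is the angle $a$ for $\Phi^j$.*

Put $\chi=\pi^2/(3\sigma^2)$. The next theorem describes the whole sample curve.

**Theorem 3.2** (Shape of the sample scores). *Under Assumption 1, almost surely,*
$$\sup_{j\ge1}\left|\widehat\Omega_j-\frac{\Omega_j}{\sqrt{1+\chi/(nt_j^2)}}\right|\to0.$$

The sample curve therefore collapses around $t_j=n^{-1/2}$, although the population curve levels off at a positive value. The decline starts earlier, at $t_j$ of order $n^{-1/3}$.

**Theorem 3.3** (Depth barrier). *Let Assumption 1 hold.*

*(a) There is a constant $C$, depending on the target and the grid, such that almost surely, for all large $n$ and every $J$,*
$$\hat j\le Cn^{1/3}\ \ \text{(plain)},\qquad\hat j\le\frac{\log n}{3\log(1/\lambda)}+C\ \ \text{(normalized)}.$$
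*Beyond this depth, $\widehat\Omega_j$ is strictly decreasing.*

*(b) Suppose also that $\Omega_j$ is strictly increasing and $S>0$, so that $j^*=J$. Let*
$$J_n=\min\{j:\ t_j^3\le\chi/(Sn)\},$$
*and fix $0<\delta<1$. Almost surely, the following statements hold for all large $n$.*

- *In the plain network, $J_n\sim T(Sn/\chi)^{1/3}$. If $J\le(1-\delta)J_n$, then $\hat j=j^*$. If $J\ge(1+\delta)J_n$, then $|\hat j-J_n|\le\delta J_n/2$, so $\hat j<j^*$.*
- *In the normalized network, if $J\le J_n-2$, then $\hat j=j^*$. If $J\ge J_n+2$, then $J_n-2\le\hat j\le J_n+1$, so $\hat j<j^*$.*

Section 5.1 gives a target satisfying the hypotheses of (b).

**Remark 3.4.** For fixed $n$ and $J$, finite-channel inner products converge in probability to those given by (4). Angles are bounded, so the sample and population scores also converge. Along any given sequence $J=J(n)$, the conclusions about $\hat j$ therefore hold with probability tending to one if the number of channels grows fast enough. We do not give a rate for this growth, and we make no claim about trained weights.

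## 4. Selection of layers at any depth

In a deep random layer, almost all triangles are nearly equilateral. The information about $Y$ lies in deviations of order $t_j$ from $\pi/3$, whereas the zero entries of $\hat a$ deviate from $\pi/3$ by a constant. This suggests the following form of diagonal correction. It replaces Steps 1 and 2 of the source paper's algorithm at the same cost. The later training steps of that algorithm are not analyzed here.

> **Algorithm 1** Selection with the equilateral convention
>
> 1. For each layer, set the entries of $\hat a$ with a repeated index to $\pi/3$. Leave $\hat b$ unchanged.
> 2. Compute (3) from these arrays, and call the result $\widetilde\Omega_j$.
> 3. Return $\tilde j=\operatorname{argmax}_{1\le j\le J}\widetilde\Omega_j$.

**Theorem 4.1** (Consistency uniformly in depth). *Under Assumption 1, $\sup_j|\widetilde\Omega_j-\Omega_j|\to0$ almost surely. Suppose also that $S\ne0$ and that $\Omega_1,\Omega_2,\ldots,\Omega_\infty$ are distinct. Then almost surely, for all large $n$, the sequences $(\widetilde\Omega_j)$ and $(\Omega_j)$ order all layers in the same way. In particular, $\tilde j=j^*$ simultaneously for every $J$.*

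No relation between $n$ and the shrinking gaps of the deep layers is needed.

## 5. Examples

### 5.1. A false phase transition

Let $\mu$ be uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Set $Y=1$ if $\mu=\pm e_1$, and $Y=-1$ otherwise. Let
$$X_u=(\sqrt\epsilon\,\mu,\ \sqrt{1-\epsilon}\,\xi_u),$$
where the $\xi_u$ are uniform on the unit sphere of $\mathbb R^d$, independently of each other and of $\mu$. This is an XOR mixture.

**Theorem 5.1.** *For every sufficiently small $\epsilon>0$ and every sufficiently large $d$, depending on $\epsilon$ and the grid, this target satisfies Assumption 1. In both networks, $S>0$ and $\Omega_1<\Omega_2<\cdots$.*

**Corollary 5.2** (Exact signal strength threshold). *Fix such a target and $\tau>0$. In the plain network, take $J=\lfloor n^{\tau/2}\rfloor$ and $\tau_c=2/3$. In the normalized network, take $J=\lfloor\tau\log n/\log(1/\lambda)\rfloor$ and $\tau_c=1/3$. Then*
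$$\min_{1\le j<J}|\Omega_{j+1}-\Omega_j|\asymp n^{-\tau}.$$
*Almost surely, for all large $n$, we have $\hat j=j^*$ if $\tau<\tau_c$, and $\hat j\ne j^*$ if $\tau>\tau_c$. For every $\tau$, almost surely $\tilde j=j^*$ for all large $n$.*

The source paper's assumption restricts only decreases of the score. For $\tau<1/2$, this example satisfies the stronger version that restricts all consecutive gaps.

The failure is compatible with the displayed probability bound of the source paper when $\gamma$ is minimized over layers. Indeed, Proposition 3.1 gives $\gamma\asymp t_J^6$. The exponent $n^{1-2\tau}\gamma$ then has order $n^{1-5\tau}$ in the plain network and $n^{1-8\tau}$ in the normalized one, which gives the table in Section 1. What fails is the conclusion that signal strength alone suffices.

### 5.2. Population peaks without training

Even exact knowledge of the scores does not make a peak evidence of specialization.

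**Theorem 5.3** (Any finite pattern occurs). *Fix either network, positive numbers $y_1,\ldots,y_K$, and $\delta>0$. There are a target with balanced binary response satisfying Assumption 1, layers $j_1<\cdots<j_K$, and a constant $c_0>0$ such that*
$$|\Omega_{j_i}/(c_0y_i)-1|<\delta,\qquad i=1,\ldots,K.$$

Alternating large and small values of $y_i$ gives arbitrarily many peaks, with arbitrarily large ratios of peak to trough. The common scale $c_0$ may be small.

## References

Agarwal, N., Awasthi, P., and Kale, S. A deep conditioning treatment of neural networks. In *ALT*, 2021.

Anonymous. Selection of general convolutional layers with projection correlation. Manuscript submitted to ICML.

Cho, Y. and Saul, L. K. Kernel methods for deep learning. In *NIPS*, 2009.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *NIPS*, 2016.

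Gröger, F., Wen, S., and Brbić, M. Revisiting the Platonic representation hypothesis: An Aristotelian view. *arXiv:2602.14486*, 2026.

Hayou, S., Doucet, A., and Rousseau, J. On the impact of the activation function on deep neural networks training. In *ICML*, 2019.

Hoeffding, W. The strong law of large numbers for U-statistics. University of North Carolina, Institute of Statistics Mimeo Series 302, 1961.

Joudaki, A. and Hofmann, T. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. *arXiv:2410.20107*, 2024.

Liu, W., Ke, Y., Liu, J., and Li, R. Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117:428–443, 2022.

Lou, Y., Mingard, C., Nam, Y., and Hayou, S. Feature learning and signal propagation in deep neural networks. *arXiv:2110.11749*, 2021.

Milnor, J. *Dynamics in One Complex Variable*. Princeton University Press, third edition, 2006.

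Murphy, A., Zylberberg, J., and Fyshe, A. Correcting biased centered kernel alignment measures in biological and artificial neural networks. *arXiv:2405.01012*, 2024.

Novak, R., et al. Bayesian deep convolutional networks with many channels are Gaussian processes. In *ICLR*, 2019.

Székely, G. J. and Rizzo, M. L. The distance correlation t-test of independence in high dimension. *Journal of Multivariate Analysis*, 117:193–213, 2013.

Xiao, L., Pennington, J., and Schoenholz, S. Disentangling trainability and generalization in deep neural networks. In *ICML*, 2020.

Yosinski, J., Clune, J., Bengio, Y., and Lipson, H. How transferable are features in deep neural networks? In *NIPS*, 2014.

Zhu, L., Xu, K., Li, R., and Zhong, W. Projection correlation between two random vectors. *Biometrika*, 104(4):829–843, 2017.

## Supplemental material

### A. The layer recursion

In this section, constants depend only on the grid and the choice of network. Define
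$$\psi_j(w)=1-\frac{f(s_j(1-w))}{f(s_j)},\qquad\alpha_j=\psi_j''(0)/2.$$
The map $\psi_j$ is increasing on $[-1,1]$, fixes $0$ and $1$, and has $\psi_j'(0)=\lambda_j$. Writing $1-K_j=s_j(1-w_j)$ turns both recursions in (4) into
$$w_0=c,\qquad w_{j+1}=\psi_j(Pw_j),\qquad\|\Phi^j(x)-\Phi^j(x')\|^2=2s_j(1-\operatorname{mean}w_j).\tag{5}$$

**Lemma A.1.** *Dropping the index $j$, the following hold.*

1. $0<\alpha\le1-\lambda\le4\alpha/3\le1/3$.
2. *On $[-1,1]$, $\ 0\le\psi(w)-\lambda w\le4\alpha w^2/3$ and $|\psi(w)-\lambda w-\alpha w^2|\le C\alpha|w|^3$.*
3. *On $[0,1)$, $\ \psi(w)/\{1-\psi(w)\}^2\le\lambda w/(1-w)^2$.*

*Moreover, $t_j$ and $\eta_j$ have the asymptotics stated in Section 3, $t_j^2\le C\eta_j$, and $\beta_j=\alpha_j/\{\lambda_j(1-\lambda_j)\}$ has a finite limit $\beta$.*

*Proof.* Since $f''(s)=-1/\{\pi\sqrt{s(2-s)}\}$,
$$\psi''(w)=2\alpha\{(1-w)(1+\vartheta w)\}^{-1/2},\qquad\vartheta=s/(2-s)\in(0,1].$$
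Hence $\psi''/(2\alpha)$ lies between $(1+|w|)^{-1/2}$ and $(1-|w|)^{-1/2}$, and it is at least $1$ on $[0,1)$. The identity
$$\psi(w)-\lambda w=w^2\int_0^1(1-r)\psi''(rw)\,dr$$
gives part 2. At $w=1$ it gives $\alpha\le1-\lambda\le4\alpha/3$. Concavity gives $f(s)\ge s(1-1/\pi)$, so $\alpha=-s^2f''(s)/\{2f(s)\}\le1/(2\pi-2)<1/4$. This proves part 1.

Convexity of $\psi(w)-\alpha w^2$ on $[0,1]$ gives $1-\psi(w)\ge(1-w)(1+\alpha w)$. Parts 1 and 2 give $\psi(w)\le\lambda w(1+2\alpha w)\le\lambda w(1+\alpha w)^2$. Part 3 follows.

The remaining claims are immediate in the normalized network. In the plain network $s_j\downarrow0$. With $a_0=\sqrt2/(3\pi)$,
$$f(s)=s-2a_0s^{3/2}+O(s^{5/2}),\qquad f'(s)=1-3a_0s^{1/2}+O(s^{3/2}).$$
Thus $s_{j+1}^{-1/2}=s_j^{-1/2}+a_0+O(s_j^{1/2})$, and so $s_j^{-1/2}=a_0j+O(\log j)$. Consequently $\lambda_j=1-1/j+O(j^{-2}\log j)$ and $\alpha_j\sim3/(4j)$. The claims follow, with $\beta=3/4$. ∎

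For a pair with $M<1$, put $R=(1-M)^{-2}$, $h_j=w_j/t_j$ and $H_j=\operatorname{mean}h_j$. Compare $w_j$ with the scalar orbit started at $M$. Part 3 gives $w_j\le t_jMR$, and part 2 gives $w_j\ge-t_j$. Therefore $\|h_j\|_\infty\le R$. By part 2 again,
$$h_{j+1}=Ph_j+\eta_jg_j,\qquad\|g_j\|_\infty\le CR^2,\qquad g_j=\beta_j(Ph_j)^2+O(t_jR^3).$$

The matrix $P$ preserves means and has Euclidean norm at most some $\rho\in(0,1)$ on vectors of mean zero. Hence $H_j$ has a limit $H$, and
$$\|h_j-H_j\mathbf 1\|\le CR^2\Big(\rho^j+\sum_{i<j}\rho^{j-1-i}\eta_i\Big)=o(1)R^2.$$
It follows that
$$|H_j-H|\le Ct_jR^2,\qquad(H_{j+1}-H_j)/\eta_j=\beta H^2+o(1)R^3,\tag{6}$$
where $o(1)$ is uniform over pairs.

For a triple, let $\bar R$ be the largest of its three values of $R$. Let $\mathbf H_j$ and $\mathbf H$ collect the values of $H_j$ and $H$ on the pairs $12,13,23$.

Let $\Theta(h)$ be $\sqrt3$ times ($\pi/3$ minus the angle at vertex 3) in a triangle with squared sides $1-h_{12},1-h_{13},1-h_{23}$. By the cosine rule, $\Theta$ is smooth for $\|h\|_\infty\le1/10$, and $\Theta=L+Q+O(\|h\|^3)$ with
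$$L(h)=h_{12}-\tfrac12(h_{13}+h_{23}),$$
$$Q(h)=\tfrac16h_{12}^2+\tfrac13h_{12}(h_{13}+h_{23})-\tfrac1{12}(h_{13}^2+h_{23}^2)-\tfrac23h_{13}h_{23}.$$
With squares of vectors taken entrywise, define
$$m_j=\frac{\sqrt3(\pi/3-a_j)}{t_j}=\frac{\Theta(t_j\mathbf H_j)}{t_j},\qquad m_\infty=L(\mathbf H),\qquad\dot m=\beta L(\mathbf H^2)-Q(\mathbf H).$$
By (6), these are continuous functions of the three vectors $c$ wherever $\bar R<\infty$.

**Lemma A.2.** *There is a deterministic sequence $\varepsilon_j\to0$ such that*
$$|m_j|\le C\bar R,\quad|\dot m|\le C\bar R^2,\quad|m_j-m_\infty|\le Ct_j\bar R^4,\quad\Big|\frac{m_{j+1}-m_j}{\eta_j}-\dot m\Big|\le\varepsilon_j\bar R^4.$$

*Proof.* The first bound holds because $\Theta$ is bounded and is $O(\|h\|)$ near zero. The second is immediate.

For the last bound, first suppose $t_j\bar R\le1/10$. Consider $\Theta(th)/t$ on the segment from $(t_j,\mathbf H_j)$ to $(t_{j+1},\mathbf H_{j+1})$. Its derivative in $h$ is $L+O(t_j\bar R)$, and its derivative in $t$ is $Q(\mathbf H)+O(t_j\bar R^3)$. Integrating along the segment and using (6) gives the claim.

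If $t_j\bar R>1/10$, the first two bounds show that the left side is at most $C\bar R/t_j^2+C\bar R^2\le C't_j\bar R^4$.

Finally, $m_j\to m_\infty$ pointwise, so summing the increments gives the third bound. ∎

### B. Proof of Proposition 3.1

Assumption 1 gives $\bar R^4\in L^2$. Put $v_j=\Pi m_j$ for $j\le\infty$, and $\dot v=\Pi\dot m$.

**Step 1: $v_j\ne0$ for finite $j$.** By (5), $\Phi^j$ is continuous and injective. The law of $X$ has no atoms, since $M<1$ almost surely.

Suppose $\Pi a_j=0$. For almost every third input $z$, we then have $a_j(x,x',z)=g_z(x)+g_z(x')$ almost everywhere. Here $g_z(x)$ is $Ea_j(x,X_2,z)$ minus a constant, so it is continuous for $x\ne z$. The identity therefore holds for all $x,x'\ne z$ in the support of $X$. Taking $x=x'$ gives $g_z=0$ there. Hence $a_j=0$ almost surely, which is impossible because the three angles of a triangle sum to $\pi$.

**Step 2: $\langle v_\infty,-\Pi b\rangle>0$.** The Taylor coefficients of $\kappa$ are nonnegative and sum to one. The same is then true of
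$$\psi_j(w)=\{\kappa(1-s_j+s_jw)-\kappa(1-s_j)\}/f(s_j).$$
So $H_j$ is an absolutely convergent power series in $(c_u)$, with coefficients that are nonnegative and nondecreasing in $j$.

Every nonconstant monomial eventually has a positive coefficient. Indeed, $\lambda_j>0$ and $P$ spread any monomial from one entry of $w_j$ to all entries of all sufficiently late layers. Then $\alpha_j>0$ produces the product of any two such monomials.

Each monomial has the form $c^\nu(x,x')=\langle x^{\otimes\nu},x'^{\otimes\nu}\rangle$, where $x^{\otimes\nu}=\bigotimes_ux_u^{\otimes\nu_u}$. By (1),
$$\langle c^\nu(X_1,X_2),-\Pi b\rangle=2\pi E_{\theta,Y_3}\big\|\operatorname{cov}\{X^{\otimes\nu},I(\theta^TY\le\theta^TY_3)\mid\theta,Y_3\}\big\|^2\ge0.$$
Since $v_\infty=\Pi H(X_1,X_2)$, the numbers $\langle H_j(X_1,X_2),-\Pi b\rangle$ increase to $\langle v_\infty,-\Pi b\rangle$.

If this limit were zero, all the covariances above would vanish. Polynomials are dense in the continuous functions on the input space. Thus, for almost every $\theta$ and every Borel set $B$, the signed measure
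$$\Pr(X\in B,\ \theta^TY\in\cdot)-\Pr(X\in B)\Pr(\theta^TY\in\cdot)$$
would have a distribution function vanishing almost everywhere under the law of $\theta^TY$. This law dominates the signed measure. Every half-line $(-\infty,s]$ is either null under this law or can be approximated in measure by half-lines ending at points where the distribution function vanishes. So the signed measure is zero.

Hence $X$ is independent of $\theta^TY$ for almost every $\theta$. Continuity of characteristic functions makes $X$ and $Y$ independent, contrary to Assumption 1.

**Step 3: the expansion.** Define
$$\ell=-\frac{\Pi b}{\|\Pi b\|},\quad\sigma=\|v_\infty\|,\quad N=\langle v_\infty,\ell\rangle,\quad S=\frac{\langle\dot v,\ell\rangle}N-\frac{\langle\dot v,v_\infty\rangle}{\sigma^2}.$$
Step 2 gives $\sigma,N>0$. We have $\Pi a_j=-t_jv_j/\sqrt3$, so $\Omega_j=F(v_j)$ with $F(v)=\langle v,\ell\rangle/\|v\|$. Lemma A.2 gives $v_j\to v_\infty$ and $(v_{j+1}-v_j)/\eta_j\to\dot v$ in $L^2$. Since $F$ is continuously differentiable near $v_\infty$, the proposition follows with $\Omega_\infty=N/\sigma$. With Step 1, we also obtain $\inf_j\|v_j\|>0$. ∎

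### C. Proofs of Theorems 3.2, 3.3 and 4.1

Put $\hat v_j=\Pi_n\hat m_j$, $\hat\ell=-\Pi_n\hat b/\|\Pi_n\hat b\|_n$ and $F_n(z)=\langle z,\hat\ell\rangle_n/\|z\|_n$. Let $e=-(\pi/\sqrt3)\Pi_n\hat1$, where $\hat1$ indicates triples of distinct indices.

The usual feature array is $(\pi/3)\hat1-t_j\hat m_j/\sqrt3$. The array in Algorithm 1 is the constant $\pi/3$ minus $t_j\hat m_j/\sqrt3$. This gives the exact identities
$$\widetilde\Omega_j=F_n(\hat v_j),\qquad\widehat\Omega_j=F_n(\hat v_j+e/t_j).\tag{7}$$

Let $\Gamma=I-\mathbf1\mathbf1^T/n$, with columns $\Gamma_r$. The $r$th slice of $e$ is $(\pi/\sqrt3)(\Gamma-2\Gamma_r\Gamma_r^T)$. Its entries at distinct indices all equal $-(\pi/\sqrt3)(n^{-1}+2n^{-2})$. Thus, for $n\ge3$ and every $g$,
$$\|e\|_n^2=\frac{\pi^2}{3n}\{1+O(n^{-1})\},\qquad|\langle e,\Pi_n\hat g\rangle_n|=|\langle e,\hat g\rangle_n|\le\frac4n\|\hat g\|_n.\tag{8}$$

A U-statistic with an integrable kernel converges almost surely to its mean (Hoeffding, 1961). For $g,g'\in L^2$, this gives
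$$\|\hat g\|_n\to\|g\|,\qquad\langle\Pi_n\hat g,\Pi_n\hat g'\rangle_n\to\langle\Pi g,\Pi g'\rangle.$$
To obtain the second limit, expand the centering and group the terms by their pattern of equal indices. Each group is a multiple of a U-statistic whose kernel is integrable by Cauchy–Schwarz. Groups with extra coincidences have weight $O(1/n)$.

We work on the event of probability one where these limits hold for $b$, $\bar R^4$, $\dot m$ and all $m_j$, $j\le\infty$. Put $D_j=(\hat v_{j+1}-\hat v_j)/\eta_j$. For large $n$, Lemma A.2 gives
$$\|\hat v_j-\hat v_\infty\|_n\le Ct_j,\qquad\|D_j-\Pi_n\hat{\dot m}\|_n\le C\varepsilon_j.\tag{9}$$
The first bound controls all large $j$ at once, so
$$\sup_j\Big\{|\langle\hat v_j,\hat\ell\rangle_n-\langle v_j,\ell\rangle|+\big|\|\hat v_j\|_n-\|v_j\|\big|\Big\}\to0.\tag{10}$$

**Proof of Theorem 3.2.** Write $y=1/(nt_j^2)$, so that $1/(nt_j)=\sqrt{y/n}$. By (8), (10) and $\inf_j\|v_j\|>0$, uniformly in $j$,
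$$\|\hat v_j+e/t_j\|_n^2=(\|v_j\|^2+\pi^2y/3)\{1+o(1)\},$$
$$\langle\hat v_j+e/t_j,\hat\ell\rangle_n=\langle v_j,\ell\rangle+o(1)+O(\sqrt{y/n}).$$
Thus $\widehat\Omega_j=\Omega_j\{1+\pi^2y/(3\|v_j\|^2)\}^{-1/2}+o(1)$. We may replace $\|v_j\|$ by $\sigma$, because their ratio tends to one as $j\to\infty$, while $y\to0$ for bounded $j$. ∎

The following lemma determines the signs of the sample increments.

**Lemma C.1.** *Fix $0<\delta<\chi$. Almost surely there are $j_0,n_0$ such that, for all $j\ge j_0$ and $n\ge n_0$,*
$$(S-\delta)nt_{j+1}^3>\chi+\delta\ \Longrightarrow\ \widehat\Omega_{j+1}>\widehat\Omega_j,$$
$$(S+\delta)nt_j^3<\chi-\delta\ \Longrightarrow\ \widehat\Omega_{j+1}<\widehat\Omega_j.$$
*If $S\ne0$, they can be chosen so that $\widetilde\Omega_{j+1}-\widetilde\Omega_j$ also has the sign of $S$.*

*Proof.* We omit the subscript $n$ on inner products. A point on the segment from $\hat v_j+e/t_j$ to $\hat v_{j+1}+e/t_{j+1}$ has the form $z=v+e/t$. Here $v$ lies between $\hat v_j$ and $\hat v_{j+1}$, and $t\in[t_{j+1},t_j]$. The direction of the segment is $\eta_j(D_j+e/p)$, where $p=t_jt_{j+1}\asymp t^2$.

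The derivative of $F_n$ along the segment has the sign of
$$\Big(\langle D_j,\hat\ell\rangle+\frac{\langle e,\hat\ell\rangle}p\Big)\Big(\|v\|^2+\frac{2\langle e,v\rangle}t+\frac{\|e\|^2}{t^2}\Big)-\Big(\langle v,\hat\ell\rangle+\frac{\langle e,\hat\ell\rangle}t\Big)\Big(\langle v,D_j\rangle+\frac{\langle e,v\rangle}p+\frac{\langle e,D_j\rangle}t+\frac{\|e\|^2}{tp}\Big).$$
The two terms $\langle e,\hat\ell\rangle\|e\|^2/(t^2p)$ cancel. By (8) and Lemma A.2, every inner product involving $e$ is $O(1/n)$, and the others are bounded. The expression therefore equals
$$\langle D_j,\hat\ell\rangle\|v\|^2-\langle v,\hat\ell\rangle\langle v,D_j\rangle-\frac{\langle v,\hat\ell\rangle\|e\|^2}{tp}+O\Big(\frac1{nt^2}+\frac1{n^2t^3}\Big).$$
By (8) and (9), as $\min(j,n)\to\infty$, this is
$$N\sigma^2\Big\{S+o(1)-\frac{\chi+o(1)}{ntp}\Big\}.$$
Since $t_{j+1}^3\le tp\le t_j^3$, both implications follow from (7). The same calculation with $e=0$ gives $N\sigma^2\{S+o(1)\}$, which proves the last claim. ∎

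**Proof of Theorem 3.3.** Lemma C.1 provides $c_1>0$ such that, for large $n$, we have $\widehat\Omega_{j+1}<\widehat\Omega_j$ whenever $nt_j^3<c_1$. All such $j$ exceed $j_0$ once $n$ is large. The asymptotics of $t_j$ give (a).

For (b), put $t_*=\{\chi/(Sn)\}^{1/3}$ and fix $\delta'\in(0,1)$. For large $n$, the step from $j$ to $j+1$ is positive whenever $t_{j+1}\ge(1+\delta')t_*$. For $j\ge j_0$, this follows from Lemma C.1. For the finitely many $j<j_0$, it follows from Theorem 3.2 and the strict monotonicity of $\Omega_j$. Lemma C.1 also shows that the step is negative whenever $t_j\le(1-\delta')t_*$.

In the plain network, take $\delta'$ small and use $t_j\sim T/j$. In the normalized network, take $\delta'=1/5$ and use $t_{J_n-2}>t_*/\lambda$ and $t_{J_n+1}\le\lambda t_*$. ∎

**Proof of Theorem 4.1.** Uniform convergence follows from (7), (10) and $\inf_j\|v_j\|>0$.

If $S\ne0$, Proposition 3.1 and Lemma C.1 give a $j_0$ beyond which both sequences are strictly monotone in the same direction, for all large $n$. The finitely many $\Omega_i$ with $i<j_0$ have positive distance from each other and from the compact set $\{\Omega_j:j_0\le j\le\infty\}$. Uniform convergence therefore preserves all the remaining comparisons. ∎

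### D. Proofs of Theorem 5.1 and Corollary 5.2

**Step 1: a formula in the limit $d=\infty$.** Replace $c$ by its limit $\epsilon\,\mu^T\mu'\,\mathbf1$ for distinct observations. Then $w_j$ equals $p_j$ for equal centers, $-q_j$ for opposite centers, and $0$ otherwise, where
$$p_0=q_0=\epsilon,\qquad p_{j+1}=\psi_j(p_j),\qquad q_{j+1}=-\psi_j(-q_j).$$
Let
$$\varphi(w)=\pi/3-\arccos\{(1+w)/2\}=(w+w^2/6)/\sqrt3+O(w^3).$$
An isosceles triangle with unit legs and squared base $1-w$ has apex angle $\pi/3-\varphi(w)$ and base angles $\pi/3+\varphi(w)/2$.

Drop the index $j$, and put $A=\varphi(p)$, $B=\varphi(-q)$ and $D=\varphi\{(p+q)/(1+q)\}$. By symmetry, we may take the third center to be $e_1$. With the first two centers ordered as $e_1,-e_1,e_2,-e_2$, the matrix of $\pi/3-a$ is
$$\begin{pmatrix}0&-D/2&-A/2&-A/2\\-D/2&D&-B/2&-B/2\\-A/2&-B/2&A&B\\-A/2&-B/2&B&A\end{pmatrix}.$$

Double centering compresses this matrix to the span of the orthonormal vectors
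$$(1,1,-1,-1)/2,\qquad(1,-1,0,0)/\sqrt2,\qquad(0,0,1,-1)/\sqrt2.$$
In this basis the diagonal is $(A+B,\,D,\,A-B)$. The $(1,2)$ and $(2,1)$ entries are $(A-B-D)/\sqrt8$, and the others vanish.

For balanced labels in $\{\pm1\}$, (1) gives $b=(\pi/2)I(Y_1\ne Y_2)$ and $\ell=Y_1Y_2$. Hence
$$\Omega=\frac{A+B}{\sqrt{(A+B)^2+(A-B)^2+D^2+(A-B-D)^2/4}}.$$
Write $q=p(1-r)$, and divide the numerator and denominator by $p$. The result is analytic in $(p,r)$ near the origin, with
$$\sqrt8\,\Omega=r+p/3+O(p^2+r^2).\tag{11}$$

**Step 2: monotonicity in the limit.** For small $\epsilon$, Lemma A.1 gives $0<q_j\le p_j$ and $\epsilon t_j\le p_j\le2\epsilon t_j$. With $r_j=1-q_j/p_j$, part 2 of that lemma gives, uniformly in $j$,
$$r_{j+1}-r_j=(1-r_j)\frac{\alpha_j}{\lambda_j}(p_j+q_j)\{1+O(\epsilon)\}.$$
This is $O(\epsilon\eta_j)$. Since $r_0=0$ and $\sum_j\eta_j=1$, we get $r_j=O(\epsilon)$ for all $j$. Therefore
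$$r_{j+1}-r_j\ge\{2-O(\epsilon)\}\alpha_jp_j,\qquad0\le p_j-p_{j+1}\le\tfrac43\alpha_jp_j.$$
The gradient of (11) in this region is $(1/3,1)+O(\epsilon)$. For small $\epsilon$ and every $j\ge0$, it follows that
$$\sqrt8(\Omega_{j+1}-\Omega_j)\ge\{2-\tfrac49-O(\epsilon)\}\alpha_jp_j\ge\tfrac34\epsilon\eta_j.\tag{12}$$

By (11), $\Omega_0>0$, so $\Omega_\infty>0$. The diagonal entry $A-B$ is at least a constant times $\epsilon t_j$, so all $\|v_j\|$ and $\sigma$ are positive. Step 3 of Section B thus applies to the limit model, and (12) gives $S>0$.

**Step 3: finite $d$.** We have $1-c_u\ge(1-\epsilon)(1-\xi_u^T\xi_u')$. The variable $(1-\xi_u^T\xi_u')/2$ has the Beta distribution with both parameters $(d-1)/2$. Its negative sixteenth moment stays bounded as $d\to\infty$. Hence $E\bar R^8$ is bounded uniformly for large $d$. Since $Y$ is a nonconstant function of $X$, Assumption 1 holds.

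As $d\to\infty$, the vectors $c$ converge in probability to those in Step 1. Each inner product $\langle\Pi g,\Pi g'\rangle$ is a linear combination of expectations over at most five independent observations. Continuity, Lemma A.2 and uniform integrability therefore show that $\sigma$, $N$, $S$ and each fixed $\Omega_j$ converge to their values in the limit model.

The constants in Lemma A.2 do not depend on $d$. So the remainder in
$$\Omega_{j+1}-\Omega_j=\{S\Omega_\infty+o(1)\}\eta_j$$
is uniform over large $d$. There is thus a single $j_0$ beyond which all increments are positive, for all large $d$. Increasing $d$ further makes the finitely many earlier increments positive, by (12). This proves Theorem 5.1.

For this fixed target, $\Omega_{j+1}-\Omega_j\asymp\eta_j$ over all $j\ge1$. Corollary 5.2 now follows from Theorems 3.3(b) and 4.1. ∎

### E. Proof of Theorem 5.3

**The target.** Choose an even integer $B$ such that $y_iB^{(i-1)/2}$ is strictly increasing in $i$. Put $V_0=0$ and $V_i=Vy_iB^{(i-1)/2}$, with $V>0$ so small that $\sum_i\sqrt{V_i-V_{i-1}}\le1$.

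Take a tree of depth $K$ whose root has an even number $G$ of children and whose other internal nodes have $B$ children. Level $i$ has $G_i=GB^{i-1}$ nodes. Draw a uniform path $(o_1,\ldots,o_K)$, and let $\zeta_i=\pm1$ be the parity of its $i$th choice. Draw $Y\in\{\pm1\}$ with conditional mean $\sum_i\sqrt{V_i-V_{i-1}}\,\zeta_i$. Then $EY=0$ and $E\{E(Y\mid o_i)^2\}=V_i$.

Assign orthonormal vectors $e_o$ to the nodes. For $0=r_0<r_1<\cdots<r_K<1$, set
$$X_u=\Big(\sum_i\sqrt{r_i-r_{i-1}}\,e_{o_i},\ \sqrt{1-r_K}\,\xi_u\Big),$$
with independent spherical noise as in Section 5.1.

The response depends on $X$. As in Step 3 of Section D, Assumption 1 holds for large $d$, and the inner products defining each score converge as $d\to\infty$. It therefore suffices to treat the limit, where $c=r_i\mathbf1$ for two observations whose paths share exactly $i$ nodes.

**The layers.** Let $W_j=\psi_{j-1}\circ\cdots\circ\psi_0$. For fixed $r\in[0,1)$, we have $W_j(r)\to0$ as $j\to\infty$. For fixed $j$, we have $W_j(r)\to1$ as $r\to1$. Given $\delta'>0$, we can thus choose $j_1,r_1,j_2,r_2,\ldots$ in turn, with both sequences increasing, so that
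$$W_{j_i}(r_{i-1})<\delta',\qquad W_{j_i}(r_i)>1-\delta'.$$

**The scores.** Fix $i$, and let $I_{kl}$ indicate that observations $k$ and $l$ share their level-$i$ node. Consider layer $j_i$ as $\delta'\to0$. If the three nodes are distinct, the triangle becomes equilateral. If exactly two coincide, the triangle is isosceles and its base shrinks to zero relative to its legs. Therefore, uniformly over configurations,
$$\frac3\pi\Big(\frac\pi3-a_{j_i}\Big)=I_{12}-\frac{I_{13}+I_{23}}2+g+o(1),\qquad|g|\le2I_{12}I_{13}.$$

The projection $\Pi$ removes $I_{13}$ and $I_{23}$. With $\ell=Y_1Y_2$,
$$\langle I_{12},\ell\rangle=\frac{V_i}{G_i},\quad\|\Pi I_{12}\|^2=\frac1{G_i}\Big(1-\frac1{G_i}\Big),\quad|\langle g,\ell\rangle|\le\frac2{G_i^2},\quad\|g\|\le\frac2{G_i}.$$
Up to an error that vanishes as $\delta'\to0$ for fixed large $G$, we obtain
$$\Omega_{j_i}=\frac{V_i}{\sqrt{G_i}}\{1+O(G^{-1/2})\}=\frac{Vy_i}{\sqrt G}\{1+O(G^{-1/2})\}.$$
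Take $G$ large, then $\delta'$ small, and then $d$ large. The theorem follows with $c_0=V/\sqrt G$. ∎
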